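# The optimal order of the primal-dual nonlinear rescaling step under dynamic scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griva and Polyak proved that their primal-dual nonlinear rescaling step converges with order 1.5 when the scaling parameter is the inverse square root of a merit function. We find the best local order over all sequences of scaling parameters $k_s\ge1$, for convex problems with Lipschitz Hessians under the standard second order optimality conditions. We treat transformations $\psi$ with $\psi'$ convex and $\psi'''(0)>0$, and we reset negative multipliers to zero. The best order is 2 if $\psi$ is defined on the whole line and $\liminf_{t\to-\infty}t\psi''(t)/\psi'(t)=1$. Otherwise it is exactly 1.5. Thus no such sequence improves the order guaranteed for the exponential, logarithmic or hyperbolic transformation, whereas their quadratic extrapolations converge Q-quadratically under an explicit update. The quadratic rate does not need strict complementarity: linear independence and the strong second order sufficient condition are enough. We also give a globally convergent version for convex problems.

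**Key words.** Nonlinear rescaling, primal-dual method, scaling parameter, order of convergence, strict complementarity.

## 1. Introduction

Nonlinear rescaling (NR) methods replace the constraints $c_i(x)\ge0$ by the equivalent constraints $k^{-1}\psi(kc_i(x))\ge0$ and run a multiplier iteration on the new problem (see [7], [10]). Near the solution, their primal-dual versions spend one Newton step on each multiplier update. With a fixed scaling parameter $k$ the rate is linear [13]. Griva and Polyak [5] tied $k$ to a merit function $\nu$ by the rule $k=\nu^{-1/2}$. They obtained the 1.5-Q-superlinear rate under the standard second order optimality conditions, which include strict complementarity. Equality constraints were added in [6].

The exponent $1/2$ balances two errors. At distance $\varepsilon$ from the solution, the multiplier iteration leaves an error of order $\varepsilon/k$, and the linearization of $\psi'$ adds one of order $k\varepsilon^2$. This suggests that 1.5 is all the step can deliver. The quadratic rates obtained later do belong to other methods: the exterior point method [11], which carries a vector of scaling parameters and assumes strict complementarity, and the augmented Lagrangian method for equations [12]. The recent paper [8] also adapts the parameter of a multiplier method to Newton's method, with complexity bounds as its aim.

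We ask what order the step of [5] can reach if the scaling parameters may be chosen freely. The answer depends on a detail that plays no role in the local analysis of [5]: whether $\psi$ is continued to the left by a parabola. This quadratic extrapolation goes back to [1] and is normally used to obtain a well-behaved function on the whole line.

Our first result is an update of the scalar $k$ under which the extrapolated transformations converge Q-quadratically on convex problems. These include the transformation used in the computations of [5]. We assume linear independence, the strong second order sufficient condition and Lipschitz Hessians, but not strict complementarity. The linear system is that of [5], and the only other change is that negative multipliers are reset to zero. Without strict complementarity the original rule can be merely linear.

The proof rests on a sign property. Newton's method for a convex function $\psi'$ errs toward the infeasible side. A constraint with a positive optimal multiplier can therefore be trapped on the parabolic branch, where the linearization is exact and $k$ may be arbitrarily large. Each such constraint delays the iteration at most once.

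Our second result is a converse. Let $\psi$ belong to the class of section 3. If it does not behave like a parabola at $-\infty$, then on one quadratic program, from an open set of starting points, no sequence $k_s\ge1$ gives an order above 1.5. So the optimal order in this class takes exactly two values.

Quadratic convergence without strict complementarity is well known for active set and semismooth Newton methods [3], [14], and fast local convergence is possible even without linear independence [15]. Our claims concern the NR step. To our knowledge, neither a lower bound over all scaling sequences nor a Q-quadratic rate without strict complementarity was known for it.

Sections 2 and 3 introduce the problem, the transformations and the step. Section 4 proves the quadratic rate and a weaker statement for nonconvex problems. Section 5 contains the lower bounds and the classification. Section 6 treats global convergence, section 7 works out two examples, and section 8 lists limitations and open questions.

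## 2. The problem and the assumptions

Let $f,c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. We study the problem

$$(\mathcal P)\qquad \min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\},$$

and call it convex if $f$ is convex and all $c_i$ are concave. Let $L(x,\lambda)=f(x)-\sum_i\lambda_ic_i(x)$, and let $y^*=(x^*,\lambda^*)$ be a Karush-Kuhn-Tucker (KKT) pair. The strongly active, weakly active and inactive sets are

$$I^+=\{i:\lambda_i^*>0\},\qquad I^w=\{i:\lambda_i^*=c_i(x^*)=0\},\qquad I^0=\{i:c_i(x^*)>0\}.$$

We put $r=|I^+|$ and use three assumptions.

**A.** The gradients $\nabla c_i(x^*)$, $i\in I^+\cup I^w$, are linearly independent.

**B.** $u^T\nabla^2_{xx}L(y^*)u>0$ for all $u\ne0$ with $\nabla c_i(x^*)^Tu=0$, $i\in I^+$.

**C.** The Hessians of $f$ and of all $c_i$ are Lipschitz continuous near $x^*$.

Strict complementarity means $I^w=\emptyset$. In that case **A** and **B** are the standard second order optimality conditions of [5]. For a convex problem, **A** and **B** imply that $x^*$ is the only solution and $y^*$ is the only KKT pair.

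We use the maximum norm, write $\nabla c$ for the Jacobian of $c=(c_1,\dots,c_m)$, and set

$$\Omega_\rho=\{y=(x,\lambda)\in\mathbb R^n\times\mathbb R^m_+:\|y-y^*\|\le\rho\}.$$

Our merit function is the natural residual

$$\mu(y)=\max\Big\{\|\nabla_xL(y)\|,\ \max_i|\min\{\lambda_i,c_i(x)\}|\Big\}.\tag{2.1}$$

It vanishes exactly at KKT pairs, and $c_i(x)\ge-\mu(y)$ for all $i$.

## 3. Transformations and the primal-dual NR step

Let $\Psi_0$ be the class of functions $\psi\in C^2(t_0,\infty)$, $-\infty\le t_0<0$, with the following properties, where $h=-\psi''$.

$1^0$. $\psi(0)=0$ and $\psi'(0)=1$.

$2^0$. $\psi'>0$ and $h>0$.

$3^0$. There are $b_1,b_2>0$ such that $\psi'(t)\le b_1t^{-1}$ and $h(t)\le b_2t^{-2}$ for $t>0$.

$4^0$. $h$ is nonincreasing, $\psi$ is of class $C^3$ near $0$, and $\psi'''(0)>0$.

Properties $1^0$–$3^0$ are taken from [5]. Property $4^0$ says in particular that $\psi'$ is convex. It holds for all transformations listed in [5], namely

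$$\psi_1(t)=1-e^{-t},\qquad\psi_2(t)=\ln(1+t),\qquad\psi_3(t)=\frac t{1+t},$$

and their quadratic extrapolations $\psi_{q_1},\psi_{q_2},\psi_{q_3}$. For a fixed $\tau\in(-1,0)$, the function $\psi_{q_i}$ equals $\psi_i$ on $[\tau,\infty)$. On $(-\infty,\tau]$ it equals the second order Taylor polynomial of $\psi_i$ at $\tau$.

One Newton step for the equation $\psi'(t)=1$, whose root is $0$, takes $t$ to $-E(t)$, where

$$E(t)=\frac{1-\psi'(t)}{h(t)}-t=\frac1{h(t)}\int_0^t\big(h(\xi)-h(t)\big)\,d\xi.\tag{3.1}$$

For $\psi_1,\psi_2,\psi_3$ this function is $e^t-1-t$, $t^2$ and $t^2(3+t)/2$, respectively. For the extrapolations, $E(t)=E(\tau)$ when $t\le\tau$.

We say that $\psi\in\Psi_0$ is of *quadratic type* if

$$t_0=-\infty\quad\text{and}\quad\liminf_{t\to-\infty}E(t)/|t|=0.\tag{3.2}$$

For $t<0$ we have $1-E(t)/|t|=(\psi'(t)-1)/(t\psi''(t))$ and $\psi'(t)\ge1+h(0)|t|$. Hence the second condition in (3.2) is equivalent to $\liminf_{t\to-\infty}t\psi''(t)/\psi'(t)=1$. The three extrapolations are of quadratic type, and $\psi_1,\psi_2,\psi_3$ are not.

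**Lemma 1.** *Let $\psi\in\Psi_0$.*

1. *$E(t)>0$ for $t\ne0$, and $E(t)/t^2$ has a finite positive limit as $t\to0$.*
2. *On $(t_0,0]$ the function $E$ is nonincreasing and $E(t)\le|t|$.*
3. *For $t\ge0$ we have $0<\psi'(t)+th(t)\le\min\{1,\,3\sqrt{b_2h(t)}\}$.*
4. *There is $\gamma\in(0,1]$ such that $E(t)\ge\gamma\min\{t^2,|t|\}$ for $t\ge0$. If $\psi$ is not of quadratic type, $\gamma$ can be chosen so that this holds for all $t>t_0$.*

*Proof.* 1) The function $h$ is nonincreasing, and it is strictly decreasing near $0$. So the integral in (3.1) is positive for $t\neq0$. Near $0$ it equals $\psi'''(0)t^2/2+o(t^2)$.

2) For $t<0$ we have $E(t)=\int_t^0(1-h(\xi)/h(t))\,d\xi$. The integrand lies in $[0,1]$. When $t$ decreases, the interval grows and the integrand does not decrease.

3) We have $\psi'(t)+th(t)=1-h(t)E(t)\le1$. By $3^0$ and $4^0$, $th(t)\le\sqrt{b_2h(t)}$ and

$$\psi'(t)=\int_t^\infty h(\xi)\,d\xi\le\int_0^\infty\min\{h(t),b_2\xi^{-2}\}\,d\xi=2\sqrt{b_2h(t)}.$$

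4) By part 1 and continuity, it suffices to bound $E(t)/|t|$ away from zero near the ends of the domain. For $t>b_1$ we have $E(t)\ge(1-b_1/t)t^2/b_2-t$, so $E(t)/t\to\infty$ as $t\to\infty$. Near a finite $t_0$ the bound follows from parts 1 and 2. For $t_0=-\infty$ it is the negation of (3.2). ∎

Let $y=(x,\lambda)$ with $\lambda\ge0$, and let $k>0$ be such that $t_i=kc_i(x)>t_0$ for all $i$. Put $\Lambda=\mathrm{diag}(\lambda_i)$, $\Psi'=\mathrm{diag}(\psi'(t_i))$ and $\Psi''=\mathrm{diag}(\psi''(t_i))$. The primal-dual NR step solves the system (4.11) of [5],

$$\begin{bmatrix}\nabla^2_{xx}L(y)+k^{-2}I_n&-\nabla c(x)^T\\-k\Lambda\Psi''\nabla c(x)&I_m\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta\lambda\end{bmatrix}=\begin{bmatrix}-\nabla_xL(y)\\\Psi'\lambda-\lambda\end{bmatrix},\tag{3.3}$$

and moves to $\hat y=(\hat x,\hat\lambda)$, where

$$\hat x=x+\Delta x,\qquad\hat\lambda=\max\{\lambda+\Delta\lambda,0\}.\tag{3.4}$$

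We have added the componentwise maximum to keep $\hat\lambda\ge0$. It cannot increase the distance to $\lambda^*$. For a convex problem (3.3) is always nonsingular, because eliminating $\Delta\lambda$ leaves a positive definite matrix [5, Lemma 1].

By (3.1), the last $m$ equations of (3.3) can be written as

$$\Delta\lambda_i=-d_i\Big(\ell_i+\frac{E(t_i)}k\Big),\quad\text{where}\quad d_i=k\lambda_ih(t_i),\quad\ell_i=c_i(x)+\nabla c_i(x)^T\Delta x.\tag{3.5}$$

## 4. A scaling parameter update with quadratic rate

Following the identification technique of [2], we put

$$J(y)=\{i:\lambda_i\ge\sqrt{\mu(y)}\},\qquad\delta(y)=\max\big(\{0\}\cup\{c_i(x):i\in J(y)\}\big).$$

These quantities serve only to choose $k$. For $\theta\in[0,1]^m$, $\Theta=\mathrm{diag}(\theta_i)$ and $q\ge0$, let

$$B(y,\theta,q)=\begin{bmatrix}\nabla^2_{xx}L(y)+qI_n&-\nabla c(x)^T\\\Theta\nabla c(x)&I_m-\Theta\end{bmatrix}.$$

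The next lemma collects standard facts (cf. [2], [14]). We include the short proof.

**Lemma 2.** *Under **A**–**C** there are $\rho_0,\zeta,M,L_1,L_2>0$ such that the following hold for $y\in\Omega_{\rho_0}$.*

1. *If $q\le\zeta$, $\theta_i\ge1-\zeta$ on $I^+$ and $\theta_i\le\zeta$ on $I^0$, then $B(y,\theta,q)$ is invertible and $\|B(y,\theta,q)^{-1}\|\le M$.*
2. *$L_1\|y-y^*\|\le\mu(y)\le L_2\|y-y^*\|$.*
3. *If $y\ne y^*$, then $J(y)=I^+$ and $|c_i(x)|\le\mu(y)$ for $i\in I^+$. In particular $\delta(y)\le\mu(y)$.*

*Proof.* 1) Let $\theta_i=1$ on $I^+$ and $\theta_i=0$ on $I^0$. Suppose that $(u,v)$ lies in the kernel of $B(y^*,\theta,0)$. The last $m$ rows give $\nabla c_i(x^*)^Tu=0$ on $I^+$, $v_i=0$ on $I^0$, and $v_i\nabla c_i(x^*)^Tu\le0$ for all $i$. The first block row then gives $u^T\nabla^2_{xx}L(y^*)u\le0$. So $u=0$ by **B**, and $v=0$ by **A**. These vectors $\theta$ form a compact set, so the inverses exist and are uniformly bounded for all nearby $(y,\theta,q)$.

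2) Put $\theta_i=1$ if $c_i(x)\le\lambda_i$, and $\theta_i=0$ otherwise. Near $y^*$ we have $\theta_i=1$ on $I^+$ and $\theta_i=0$ on $I^0$. Hence

$$\big(\nabla_xL(y),\ \min\{\lambda,c(x)\}\big)=B(y^*,\theta,0)(y-y^*)+O(\|y-y^*\|^2),$$

and part 1 gives the claim.

3) Near $y^*$ we have $\lambda_i>\max\{\sqrt{\mu(y)},c_i(x)\}$ for $i\in I^+$. For $i\notin I^+$ we have $\lambda_i\le\mu(y)/L_1<\sqrt{\mu(y)}$. ∎

We now estimate one step. The constants in the estimate are uniform in $k$, however large $k$ is. Let $\chi=0$ if $I^w=\emptyset$, and $\chi=1$ otherwise.

**Lemma 3.** *Let **A**–**C** hold and $\psi\in\Psi_0$. After decreasing $\rho_0$, there are $\bar k,C\ge1$ with the following property. Let $y\in\Omega_{\rho_0}$ and $k\ge\bar k$ satisfy $t_i>t_0$ for all $i$ and $t_i\le1$ for $i\in I^+$. Put*

$$\varepsilon=\|y-y^*\|,\qquad\mathcal E=\max\big(\{0\}\cup\{E(t_i):i\in I^+\text{ or }t_i<0\}\big).$$

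*Then (3.3) is nonsingular, and*

$$\|\hat y-y^*\|\le C\min\Big\{\varepsilon,\ \varepsilon^2+\frac\varepsilon k+\chi\sqrt{\frac\varepsilon k}+\frac{\mathcal E}k\Big\},\tag{4.1}$$

$$kc_i(\hat x)\le-E(t_i)+C\varepsilon+Ck\varepsilon^2,\qquad i\in I^+.\tag{4.2}$$

*If $c_i$ is concave, the last term in (4.2) can be omitted.*

*Proof.* The constants in $O(\cdot)$ below do not depend on $y$ or $k$. Put $\theta_i=d_i/(1+d_i)$. Dividing row $n+i$ of (3.3) by $1+d_i$, for each $i$, turns its matrix into $B(y,\theta,k^{-2})$.

For $i\in I^+$ we have $\lambda_ih(t_i)\ge\lambda_i^*h(1)/2$, so $1-\theta_i=O(1/k)$. For $i\in I^0$ we have $t_i\ge kc_i(x^*)/2$, so $\theta_i\le d_i=O(\varepsilon/k)$ by $3^0$. Thus part 1 of Lemma 2 applies when $\bar k$ is large, and (3.3) is nonsingular.

Let $u=\hat x-x^*$ and $v=\lambda+\Delta\lambda-\lambda^*$. Expanding $\nabla_xL(y^*)=0$ about $y$ and using the first block row of (3.3), we obtain

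$$\big(\nabla^2_{xx}L(y)+k^{-2}I_n\big)u-\nabla c(x)^Tv=k^{-2}(x-x^*)+O(\varepsilon^2).$$

Since $\ell_i=c_i(x^*)+\nabla c_i(x)^Tu+O(\varepsilon^2)$, equation (3.5) gives

$$\theta_i\nabla c_i(x)^Tu+(1-\theta_i)v_i=w_i+O(\varepsilon^2),$$

where

$$w_i=(1-\theta_i)(\lambda_i-\lambda_i^*)-\theta_i\big(c_i(x^*)+E(t_i)/k\big).\tag{4.3}$$

Consequently

$$\|(u,v)\|=O\big(\varepsilon^2+\varepsilon/k+\|w\|\big).\tag{4.4}$$

When $\lambda_i^*=0$, the identity $1-hE=\psi'+th$ turns (4.3) into

$$w_i=\frac{\lambda_i\big(\psi'(t_i)+t_ih(t_i)\big)}{1+d_i}-\theta_ic_i(x^*).\tag{4.5}$$

We bound $w_i$ in four cases.

(a) For $i\in I^+$, (4.3) gives $|w_i|\le O(\varepsilon/k)+\mathcal E/k$.

(b) For $i\in I^0$, (4.5) and $3^0$ give $w_i=O(\varepsilon/k)$.

(c) Let $i\in I^w$ and $t_i\ge0$. By (4.5), part 3 of Lemma 1 and $1+d_i\ge2\sqrt{d_i}$,

$$0\le w_i\le\min\Big\{\varepsilon,\ \tfrac32\sqrt{b_2\varepsilon/k}\Big\}.$$

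(d) Let $i\in I^w$ and $t_i<0$. Then $h(t_i)\ge h(0)$, and (4.3) gives

$$|w_i|\le\frac{\lambda_i}{1+k\lambda_ih(0)}+\frac{\mathcal E}k\le\min\Big\{\varepsilon,\ \frac12\sqrt{\frac\varepsilon{kh(0)}}\Big\}+\frac{\mathcal E}k.$$

By Lemma 1, $E(t)=O(|t|)$ on $(t_0,1]$. Only indices in $I^+\cup I^w$ contribute to $\mathcal E$, and for them $c_i(x)=O(\varepsilon)$. Hence $\mathcal E/k=O(\varepsilon)$. Both bounds in (4.1) now follow from (4.4), and so does $\|(\Delta x,\Delta\lambda)\|=O(\varepsilon)$.

For $i\in I^+$, (3.5) gives

$$k\ell_i=-E(t_i)-\frac{\Delta\lambda_i}{\lambda_ih(t_i)}=-E(t_i)+O(\varepsilon).$$

In general $c_i(\hat x)=\ell_i+O(\varepsilon^2)$, and for concave $c_i$ we have $c_i(\hat x)\le\ell_i$. This proves (4.2). ∎

Let $\psi$ be of quadratic type, and put

$$\beta=\min\{E(-1),E(1)\}\in(0,1],\qquad\Gamma=2/\beta.$$

For iterates $y^s=(x^s,\lambda^s)$ we write $\mu_s=\mu(y^s)$, $\delta_s=\delta(y^s)$ and $\varepsilon_s=\|y^s-y^*\|$. We set $k_{-1}=0$ and stop if $\mu_s=0$. Otherwise iteration $s$ has three parts.

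1. Choose a target $K_s$ with
$$K_s\ge\max\{\mu_s^{-3},\ \Gamma k_{s-1}\},\qquad E(-K_s\mu_s)\le K_s\mu_s^2.\tag{4.6}$$
2. With the convention $1/0=\infty$, set
$$k_s=\min\{K_s,\ 1/\delta_s\}.\tag{4.7}$$
3. Compute $y^{s+1}$ from $y^s$ by (3.3)–(3.4) with $k=k_s$.

We call step $s$ *capped* if $k_s<K_s$.

Targets satisfying (4.6) exist by (3.2). For the extrapolations $\psi_{q_i}$ we have $E(t)\le\min\{|t|,1\}$ when $t\le0$, so the second inequality in (4.6) follows from the first. For example, $\psi_{q_2}$ with $\tau=-1/2$ has $\beta=1/4$, and one may take

$$k_s=\min\big\{\max\{\mu_s^{-3},\,8k_{s-1}\},\ 1/\delta_s\big\}.$$

**Theorem 1.** *Let $(\mathcal P)$ be convex, let **A**–**C** hold, and let $\psi\in\Psi_0$ be of quadratic type. There are $\rho,C_1,C_2>0$, depending only on the problem and on $\psi$, such that for every $y^0\in\Omega_\rho$ the iteration (4.6)–(4.7) satisfies $\varepsilon_s\le C_22^{-s}\varepsilon_0$. At most $r$ steps are capped, and every other step satisfies*

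$$\|y^{s+1}-y^*\|\le C_1\|y^s-y^*\|^2.\tag{4.8}$$

*Proof.* Choose $\rho_1\le\rho_0$ with $L_2\rho_1\le1/\bar k$ and $C\rho_1\le\beta/2$. Write $t_i^s=k_sc_i(x^s)$.

Let $y^s\in\Omega_{\rho_1}$. By Lemma 2 and (4.6)–(4.7), $k_s\ge1/\mu_s\ge\bar k$ and $t_i^s\le1$ on $I^+$. So Lemma 3 applies, and $\varepsilon_{s+1}\le C\varepsilon_s$.

Suppose that the step is not capped. Then $t_i^s\ge-K_s\mu_s$ for all $i$. Part 2 of Lemma 1 and (4.6) give

$$\frac{\mathcal E}{k_s}\le\frac{E(-K_s\mu_s)+\max_{[0,1]}E}{K_s}=O(\mu_s^2),\qquad\frac{\varepsilon_s}{k_s}\le\varepsilon_s\mu_s^3.$$

Since $\mu_s\le L_2\varepsilon_s$, (4.1) yields (4.8). We decrease $\rho_1$ so that $C_1\rho_1\le1/2$.

Next we count the capped steps. Let $y^j,y^{j+1}\in\Omega_{\rho_1}$. By (4.2) and concavity,

$$k_jc_i(x^{j+1})\le-E(t_i^j)+\beta/2,\qquad i\in I^+.\tag{4.9}$$

As $E\ge0$, this gives $1/\delta_{j+1}\ge\Gamma k_j$. Also $K_{j+1}\ge\Gamma k_j$, and therefore

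$$k_{j+1}\ge\Gamma k_j.\tag{4.10}$$

Now let $i\in I^+$, and suppose that $t_i^j=1$ or $t_i^j\le-1$. Then $E(t_i^j)\ge\beta$ by Lemma 1, so (4.9) gives $k_jc_i(x^{j+1})\le-\beta/2$. Together with (4.10), this proves

$$t_i^j=1\ \text{ or }\ t_i^j\le-1\quad\Longrightarrow\quad t_i^{j+1}\le-1.\tag{4.11}$$

At a capped step $j$ we have $k_j\delta_j=1$, so $t_i^j=1$ for some $i\in I^+$. By (4.11), this index has $t_i\le-1$ at every later step, as long as the iterates stay in $\Omega_{\rho_1}$. It cannot cause a second capped step.

Hence, if $y^0,\dots,y^s\in\Omega_{\rho_1}$, at most $r$ of the steps $0,\dots,s$ are capped. Each of these multiplies the error by at most $C$, and each of the others at least halves it. Thus

$$\varepsilon_{s+1}\le(2C)^r2^{-(s+1)}\varepsilon_0.$$

Take $C_2=(2C)^r$ and $\rho=\rho_1/C_2$. By induction all iterates lie in $\Omega_{\rho_1}$, and the theorem follows. ∎

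Convexity was used only to drop the last term of (4.2). A smaller target controls this term without convexity.

**Theorem 2.** *Let **A**–**C** hold for a possibly nonconvex problem, and let $\psi$ be one of the extrapolations $\psi_{q_i}$. Replace (4.6) by $K_s=\max\{\sigma\mu_s^{-2},\Gamma k_{s-1}\}$. There is $\sigma_0>0$, depending on the problem and on $\psi$, such that for each $\sigma\in(0,\sigma_0]$ the iteration converges to $y^*$ from all points of some $\Omega_\rho$. All but at most $r$ steps satisfy $\varepsilon_{s+1}\le C_\sigma\varepsilon_s^2$ if $I^w=\emptyset$, and $\varepsilon_{s+1}\le C_\sigma\varepsilon_s^{3/2}$ otherwise. Here $\rho$ and $C_\sigma$ may depend on $\sigma$.*

*Proof.* Define $\sigma_0$ by $C\sigma_0L_1^{-2}(\Gamma C^2)^r=\beta/4$, and fix $\sigma\le\sigma_0$. Near $y^*$ we have $k_s\ge\min\{\sigma\mu_s^{-2},\mu_s^{-1}\}\ge\bar k$, so Lemma 3 applies. Since $E$ is bounded on $(-\infty,1]$, (4.1) gives the stated bounds at uncapped steps. Choose $\rho_1$ so small that this holds on $\Omega_{\rho_1}$, that $C\rho_1\le\beta/4$, and that uncapped steps from $\Omega_{\rho_1}$ satisfy $\varepsilon_{s+1}\le\varepsilon_s/\Gamma$. Note that $\Gamma\ge2$.

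Put $g_s=k_s\varepsilon_s^2$. Then $g_0\le\sigma L_1^{-2}$, and for iterates in $\Omega_{\rho_1}$,

$$g_{s+1}\le\max\big\{\sigma L_1^{-2},\ \Gamma(\varepsilon_{s+1}/\varepsilon_s)^2g_s\big\}.$$

The factor multiplying $g_s$ is at most $1$ at an uncapped step and at most $\Gamma C^2$ at a capped one.

Let $\varepsilon_0\le\rho_1/(2C)^r$. Suppose that $y^j\in\Omega_{\rho_1}$ and $Cg_j\le\beta/4$ for all $j\le s$, as is true for $s=0$. Then (4.2) implies (4.9). As in Theorem 1, at most $r$ of the steps $0,\dots,s$ are capped, and $\varepsilon_{s+1}\le(2C)^r2^{-(s+1)}\varepsilon_0\le\rho_1$. It follows that $g_{s+1}\le\sigma L_1^{-2}(\Gamma C^2)^r\le\beta/(4C)$, which closes the induction. ∎

*Remark 1.* The fast growth of $k_s$ does not make the linear system ill-conditioned. After the row scaling in the proof of Lemma 3, its matrix and the inverse are bounded uniformly in $k$. The same effect is familiar for the primal-dual form of the quadratic penalty method [4].

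*Remark 2.* The weakly active constraints are never classified as active or inactive. Their weights $\theta_i$ may lie anywhere in $[0,1]$. The exponent 3 in (4.6) makes their contribution $\sqrt{\varepsilon/k}$ quadratic.

## 5. Lower bounds and the optimal order

Call $k$ *admissible* at $y$ if $k\ge1$ and $kc_i(x)>t_0$ for all $i$. We place no other restriction on the scaling parameters. They may depend on the whole history, or even on the solution.

For $a>0$ consider

$$(\mathcal P_a)\qquad\min\{x+\tfrac a2x^2\mid x\ge0\}.$$

This convex problem satisfies **A**–**C** and strict complementarity at $y^*=(0,1)$. In the coordinates $u=-x$, $v=1-\lambda$, define

$$S'=\{u<0,\ v=a|u|<\tfrac12\},\qquad S=\{0<\tfrac12au<v<au<\tfrac12\}.$$

Both sets have $y^*$ in their closure, and $S$ is open.

**Theorem 3.** *For every $\psi\in\Psi_0$ there are $a,c_0>0$ such that the step (3.3)–(3.4) for $(\mathcal P_a)$ has the following properties.*

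1. *For every $y\in S'$ and every admissible $k$,*
$$\|\hat y-y^*\|\ge c_0\|y-y^*\|^{3/2}.\tag{5.1}$$
2. *If $\psi$ is not of quadratic type, then (5.1) also holds for every $y\in S$ and every admissible $k$, and $\hat y\in S$. Hence, for $y^0\in S$ and any admissible sequence $\{k_s\}$,*
$$c_0^2\varepsilon_s\ge(c_0^2\varepsilon_0)^{(3/2)^s},\qquad s\ge0.\tag{5.2}$$

*Proof.* Fix $\eta\in(0,1]$ with $-\eta>t_0$. Let $\bar h=h(-\eta)$, take $\gamma$ from Lemma 1, and put

$$a=\max\Big\{\frac{10}{\gamma\eta},\ \sqrt{10\bar h}\Big\}\ge10.$$

Let $q=k^{-2}\le1$, $t=-ku$, $d=k\lambda h(t)$ and $\kappa=E(t)/|t|$. Write $\hat u=-\hat x$ and $\hat v=1-\lambda-\Delta\lambda$. The first row of (3.3) and equation (3.5) read

$$\hat v=a\hat u+q(\hat u-u),\qquad v-\hat v=d(\hat u-\kappa|u|).\tag{5.3}$$

Therefore

$$\hat u=\frac{v+qu+d\kappa|u|}{a+q+d}.\tag{5.4}$$

In both parts of the theorem we have $v+qu\ge a|u|/2$ and $0<\lambda<1$. Part 4 of Lemma 1 gives $\kappa\ge\gamma\min\{|t|,1\}$ in both parts as well. Since $q\le a/2$, the ratio $R=\hat u/|u|$ satisfies

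$$R\ge\frac{a+2d\kappa}{3a+2d}.$$

If $|t|\ge\eta$, then $R\ge\min\{1/3,\gamma\eta\}$. If $d\le a$, then $R\ge1/5$. In the remaining case $a<d\le k\bar h$ and $\kappa\ge\gamma k|u|$, and $R\ge a/(5d)+2\kappa/5$. In all cases,

$$R\ge\min\Big\{\frac{\gamma\eta}5,\ \frac a{5\bar hk}+\frac{2\gamma k|u|}5\Big\}.\tag{5.5}$$

For every $k$, the second entry is at least $\frac25\sqrt{2a\gamma|u|/\bar h}$. As $|u|<1$, it follows that $\hat u\ge c'|u|^{3/2}$, with $c'>0$ independent of $y$ and $k$. Now (5.1) follows from $\|\hat y-y^*\|\ge\hat u$ and $\|y-y^*\|\le a|u|$.

It remains to prove that $S$ is invariant. On $S$ we have $v<au$, and $\kappa\le1$ by Lemma 1. So (5.4) gives $0<\hat u<u$, and (5.3) gives $\hat v<a\hat u<1/2$. By the choice of $a$ and because $k\ge1$, both entries in (5.5) are at least $2q/a$. Hence $qu\le a\hat u/2$, and

$$\hat v>a\hat u-qu\ge a\hat u/2.$$

Finally, $\lambda+\Delta\lambda=1-\hat v>0$, so the maximum in (3.4) has no effect. Thus $\hat y\in S$. Iterating $c_0^2\varepsilon_{s+1}\ge(c_0^2\varepsilon_s)^{3/2}$ gives (5.2). ∎

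*Remark 3.* By part 1, the exponent $3/2$ in the one-step estimate of [5, Theorem 1] cannot be raised on a full neighborhood of $y^*$, for any $\psi\in\Psi_0$ and any admissible choice of $k$. So Theorem 1 has to allow some exceptional steps.

Call $\omega>1$ *attainable* for $\psi$ if the following holds. For every convex problem satisfying **A**–**C** with $I^w=\emptyset$, and every $y^0$ in some $\Omega_\rho$, there is an admissible sequence $\{k_s\}$ along which the iterates either reach $y^*$ or satisfy $\limsup_s\varepsilon_s^{1/\omega^s}<1$. This is an R-order requirement, and Q-order $\omega$ implies it.

**Theorem 4.** *For $\psi\in\Psi_0$ the largest attainable order is $2$ if $\psi$ is of quadratic type, and $3/2$ otherwise. In both cases it is attained as a Q-order. In particular, it is $3/2$ for $\psi_1,\psi_2,\psi_3$ and $2$ for $\psi_{q_1},\psi_{q_2},\psi_{q_3}$.*

*Proof.* Q-order $3/2$ is the result of [5]. For the step (3.3)–(3.4) it follows from Lemma 3 with $k=\mu^{-1/2}$. Indeed, $\chi=0$ and $|t_i|\le\sqrt\mu$ on $I^+$, so $\mathcal E=O(\mu)$ and the right side of (4.1) is $O(\varepsilon^{3/2})$. If $\psi$ is not of quadratic type, (5.2) excludes every $\omega>3/2$.

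If $\psi$ is of quadratic type, Theorem 1 gives Q-order 2. To exclude $\omega>2$, add to $(\mathcal P_a)$ a free variable $z$ with the objective term $e^z-z$. The step in $z$ decouples. For $0<z\le1$ and every $k$,

$$z>\hat z=z-\frac{e^z-1}{e^z+k^{-2}}\ge z-1+e^{-z}\ge\frac{z^2}3.$$

Hence $\varepsilon_s\ge3(z^0/3)^{2^s}$ whenever $0<z^0\le1$. ∎

## 6. A globally convergent version

In this section $(\mathcal P)$ is convex, **A**–**C** hold, and $\psi\in\Psi_0$ is of quadratic type. As in [5], we fall back on unconstrained minimization when the primal-dual steps fail. We use the Lagrangian of the rescaled problem with unit multipliers,

$$\mathcal L_k(x)=f(x)-k^{-1}\sum_{i=1}^m\psi(kc_i(x)).$$

> **Step 1.** Set $j:=0$.
>
> **Step 2.** Find $z^j$ with $\|\nabla\mathcal L_{2^j}(z^j)\|\le2^{-j}$. Set $y^0:=\big(z^j,(\psi'(2^jc_i(z^j)))_{i=1}^m\big)$, $k_{-1}:=0$, $s:=0$.
>
> **Step 3.** If $\mu(y^s)=0$, stop. Otherwise choose $k_s$ by (4.6)–(4.7) and compute $y^{s+1}$ by (3.3)–(3.4).
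>
> **Step 4.** If $\|y^{s+1}-y^s\|+\mu(y^{s+1})\le2^{-s}$, set $s:=s+1$ and go to Step 3.
>
> **Step 5.** Set $j:=j+1$ and go to Step 2.

**Fig. 1.** The safeguarded primal-dual NR algorithm.

The next lemma is the classical convergence argument for penalty methods.

**Lemma 4.** *Step 2 can be completed in finitely many descent steps. The points $y^0$ that it defines tend to $y^*$ as $j\to\infty$.*

*Proof.* The function $\mathcal L_k$ is convex. We have $\psi(t)=o(t)$ as $t\to+\infty$, and $\psi(t)\le-h(0)t^2/2$ for $t\le0$.

Consider a ray from $x^*$. Along it, $f$ is bounded below and each $c_i$ is bounded above by an affine function. If some $c_i$ becomes negative on the ray, then it decreases at least linearly, and $\mathcal L_k$ grows at least quadratically. Otherwise the ray is feasible, and $f$ grows at least linearly because $x^*$ is the only solution. In both cases $\mathcal L_k\to\infty$. So the level sets of $\mathcal L_k$ are bounded. Newton's method with the matrix $\nabla^2\mathcal L_k+k^{-2}I_n$ and a Wolfe line search therefore drives the gradient to zero [9, Chapter 3].

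Fix $\rho>0$. Let $k\to\infty$, and let points $x_k$ on the sphere $\|x-x^*\|=\rho$ tend to $\bar x$. If $\bar x$ is feasible, then $\liminf\mathcal L_k(x_k)\ge f(\bar x)>f(x^*)$. Otherwise $\mathcal L_k(x_k)\to\infty$. Also $\mathcal L_k(x^*)\le f(x^*)$. By compactness there is $\alpha>0$ such that $\mathcal L_k\ge\mathcal L_k(x^*)+\alpha$ on the sphere for all large $k$. Convexity then gives $\|\nabla\mathcal L_k(x)\|\ge\alpha/(n\rho)$ whenever $\|x-x^*\|\ge\rho$. Hence $z^j\to x^*$.

By $3^0$, the multipliers with indices in $I^0$ tend to zero. Since $\nabla_xL(y^0)=\nabla\mathcal L_{2^j}(z^j)\to0$, assumption **A** shows that the others tend to $\lambda_i^*$. ∎

**Theorem 5.** *Under the assumptions of Theorem 1, the algorithm in Fig. 1 executes Step 5 finitely many times. It then either stops at $y^*$ or converges to $y^*$ with asymptotic Q-quadratic rate.*

*Proof.* For large $j$, Lemma 4 and Theorem 1 give

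$$\|y^{s+1}-y^s\|+\mu(y^{s+1})\le(2+L_2)C_22^{-s}\varepsilon_0\le2^{-s}$$

for all $s$. So some run of Steps 3–4 is never abandoned. If it stops, it stops at the only KKT pair $y^*$. Otherwise Step 4 makes $\{y^s\}$ a Cauchy sequence with $\mu(y^s)\to0$, so $y^s\to y^*$. Theorem 1 allows any targets satisfying (4.6), so it applies to a tail of this sequence. ∎

## 7. Examples

*Example 1: the order as a function of the exponent.* Apply an extrapolation $\psi_{q_i}$ to $(\mathcal P_a)$ at a point with $v=au>0$, and take $k=u^{-p}$, $p>0$. As $u\to0$ we have $d\asymp k$ and $E(-ku)\asymp\min\{k^2u^2,1\}$. So (5.4) gives

$$\hat u\asymp\frac uk+\frac{\min\{k^2u^2,1\}}k\asymp u^{\omega(p)},$$

with $\omega(p)$ as in Table 1.

**Table 1.** Order of one step on $(\mathcal P_a)$ with $k=u^{-p}$

| $p$ | $0<p\le1/2$ | $1/2\le p\le1$ | $p\ge1$ |
|---|---|---|---|
| $\omega(p)$ | $1+p$ | $2-p$ | $p$ |

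The exponent $p=1/2$ of [5] is a strict local maximizer of the order. The order falls to 1 at $p=1$ and exceeds $3/2$ only when $p>3/2$. It can exceed 2 here because the problem is a quadratic program, so the term $\varepsilon^2$ in (4.1) is absent.

*Example 2: the square root rule without strict complementarity.* The problem $\min\{x^2/2\mid x\ge0\}$ satisfies **A**–**C** at $y^*=(0,0)$, with $r=0$. By Theorem 1, every step of (4.6)–(4.7) near $y^*$ satisfies (4.8).

Now use the rule $k=\nu^{-1/2}$ of [5]. For $x,\lambda>0$ its merit function is $\nu=\max\{|x-\lambda|,\lambda x\}$. On the set $Z=\{x,\lambda>0:|x-\lambda|\le\lambda x\}$ the rule gives $q=k^{-2}=\lambda x$. Equations (3.3) and (3.5) become

$$(1+q+d)\hat x=qx+\lambda\big(\psi'(t)+th(t)\big),\qquad\lambda+\Delta\lambda=\hat x+q(\hat x-x).$$

As $y\to0$ in $Z$, we have $x/\lambda\to1$, $t\to1$ and $d\to h(1)$. Therefore

$$\frac{\hat x}x\to\frac{\psi'(1)+h(1)}{1+h(1)}\in(0,1),\qquad\hat\lambda-\hat x=O(x^3).$$

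So iterates that start in $Z$ near the origin stay in $Z$ and converge only linearly. For $\psi_{q_2}$ the limiting ratio is $3/5$.

## 8. Concluding remarks

The transformations $\psi_i$ and $\psi_{q_i}$ agree on $[\tau,\infty)$, and under the square root rule they generate the same iterates near a nondegenerate solution. Their optimal orders nevertheless differ. The faster iteration sends the rescaled values $k_sc_i(x^s)$ far to the left, where a local expansion of $\psi$ at the origin gives no information.

Our results assume exact arithmetic, and we report no computational tests. Although the scaled linear systems are well conditioned, the proof uses the signs of constraint values of size $1/k_s$. The effect of rounding on these signs remains to be studied.

Two theoretical questions are also open. The first is the optimal order when $\psi'$ is not convex, since $E$ may then change sign and (4.11) may fail. The second is whether a scalar update can give the quadratic rate without assumption **A**.

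## References

1. A. Ben-Tal, I. Yuzefovich, M. Zibulevsky (1992): Penalty/barrier multiplier methods for minimax and constrained smooth convex problems, Research Report 9/92, Optimization Laboratory, Technion
2. F. Facchinei, A. Fischer, C. Kanzow (1998): On the accurate identification of active constraints, SIAM Journal on Optimization **9**, 14–32
3. F. Facchinei, S. Lucidi (1995): Quadratically and superlinearly convergent algorithms for the solution of inequality constrained minimization problems, Journal of Optimization Theory and Applications **85**, 265–289
4. N.I.M. Gould (1986): On the accurate determination of search directions for simple differentiable penalty functions, IMA Journal of Numerical Analysis **6**, 357–372
5. I. Griva, R.A. Polyak (2006): Primal-dual nonlinear rescaling method with dynamic scaling parameter update, Mathematical Programming **106**, 237–259
6. I. Griva, R.A. Polyak (2008): 1.5-Q-superlinear convergence of an exterior-point method for constrained optimization, Journal of Global Optimization **40**, 679–695
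7. B.W. Kort, D.P. Bertsekas (1973): Multiplier methods for convex programming, Proceedings of the IEEE Conference on Decision and Control, San Diego, 428–432
8. E. Laude (2026): All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization, arXiv:2602.15710
9. J. Nocedal, S.J. Wright (1999): Numerical Optimization, Springer, New York
10. R. Polyak (1992): Modified barrier functions (theory and methods), Mathematical Programming **54**, 177–222
11. R.A. Polyak (2008): Primal-dual exterior point method for convex optimization, Optimization Methods and Software **23**, 141–160
12. R.A. Polyak (2009): On the local quadratic convergence of the primal-dual augmented Lagrangian method, Optimization Methods and Software **24**, 369–379
13. R. Polyak, I. Griva (2004): Primal-dual nonlinear rescaling method for convex optimization, Journal of Optimization Theory and Applications **122**, 111–156
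14. L. Qi, H. Jiang (1997): Semismooth Karush-Kuhn-Tucker equations and convergence analysis of Newton and quasi-Newton methods for solving these equations, Mathematics of Operations Research **22**, 301–325
15. S.J. Wright (2005): An algorithm for degenerate nonlinear programming with rapid local convergence, SIAM Journal on Optimization **15**, 673–696
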